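# Limits of Affine Encoders for Secrecy Amplification of Distributed Encrypted Sources with Shuffled Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santoso and Oohama showed that fixed affine encoders, applied at suitable rates to two one-time pad ciphertexts, remove the leakage caused by memoryless correlated keys. We ask whether this guarantee survives when the second key is used in an order that is unknown to the code designer but known to the eavesdropper. For affine encoders it does not. Suppose that the source has full support and the keys are copies of one uniform string of length $n$. Then every pair of affine encoders, of any rates, that allows decoding with probability at least $1/n$ leaks at least $(1/2-o(1))\log n$ bits for some order. This is tight up to a constant factor inside the Santoso–Oohama rate region. In contrast, nonlinear encoders attain both of their exponents for all orders and all memoryless keys with uniform marginals. For copied keys, degree two suffices. The lower bound rests on a theorem about linear codes: any two $q$-ary linear codes whose duals correct a constant rate of random erasures contain permutation-equivalent subcodes of dimension $(1/2-o(1))\log_q n$.

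## I. Introduction

### Background

Two nodes observe correlated sources and encrypt them with one-time pads. If the keys are uniform but correlated, each ciphertext is secure, while the pair may not be. Santoso and Oohama [1] repaired such a system by compressing each ciphertext with an affine map. When the rates lie in the Slepian–Wolf region and below the key entropies, both the decoding error and the leakage vanish exponentially. One code works for all memoryless sources and keys. The authors describe the structure preserved by affine maps as essential to this result.

### Problem Framework: Correlated Keys in an Unknown Order

The universality in [1] assumes that the keys are aligned, so that the $t$-th symbol of one key is correlated only with the $t$-th symbol of the other. Accidental reuse need not be aligned. For example, two devices may read the same pool of random symbols in different orders.

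We therefore let the second key be permuted arbitrarily. This changes neither the distribution of each key nor their joint entropy, so the rate conditions of [1] are unchanged. Our question is the following: *can the theorem of [1] be strengthened so that one code works for every order?*

### Search for Solution

Markov's inequality, applied to the random codes of [1], handles polynomially many orders, such as all cyclic shifts. It does not handle $n!$ orders.

Nor is there an obvious attack. If the keys could be related by any invertible linear map, that map could align the two encoders. But there are only $2^{O(n\log n)}$ permutations, and the designer may choose among $2^{\Theta(n^2)}$ pairs of codes.

### Fundamental Idea: Decodable Codes Share a Subcode

An affine encoder reveals the inner products of its input with the words of a linear code. Suppose that the two codes contain nonzero words that are rearrangements of each other. For a suitable order, a copied key then cancels from the two inner products. In the binary case, the designer thus needs two codes with no common nonzero weight.

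Such codes exist at positive rates. Take one supported on a few coordinates and another of large minimum distance. We prove that they do not exist if the sink can decode. In fact, the two codes then share a subcode of logarithmic dimension, up to a permutation.

Weights must match exactly, so a central limit theorem is not enough. Our proof has three steps.

1. A Fourier estimate shows that the distribution of weights is smooth, apart from divisibility by a fixed power of the field characteristic.
2. Warning's theorem shows that both codes satisfy this divisibility often enough.
3. Complex analysis shows that two such smooth distributions must overlap.

### Proposed Solution: Nonlinear Encoders

We show that nonlinear encoders keep both exponents of [1] under every order. Affine structure is therefore unnecessary, and for shuffled copies of a key it is an obstacle. The separation persists for noisy copies and for sufficiently large partial copies.

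The lower bound concerns fixed encoders, as in [1]. It does not apply to encoders drawn afresh, independently of the order. Our constructions are existence proofs, and we do not address decoding complexity.

### Related Works

Compression after encryption was studied by Johnson et al. [2]. Oohama and Santoso later proved converse theorems for distributed encryption [3], [4], again with aligned memoryless keys. Those converses constrain the rates, whereas ours applies to affine encoders at every rate.

The closest phenomenon that we know concerns bit-fixing sources. There, linear extractors are limited by bounds on minimum distance [5], and nonlinear ones with small error do better [6]. Linear maps still achieve positive rates in that setting when fewer than half of the bits are fixed. It is also known that random functions [7] and random low-degree polynomials [8] extract from any small family of sources. Our constructions adapt these ideas to two separate encoders that must also permit decoding.

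Divisibility of codeword weights was studied by Ward [9], and the closeness of weight distributions to the binomial law under dual distance conditions by Bazzi [10]. We know of no earlier result that forces two arbitrary codes with decodable duals to share a nonzero weight. Our Fourier estimate uses the repeated Cauchy–Schwarz argument behind the Gowers norms, which Viola and Wigderson applied to modular sums [11]. It also uses an inequality of Samorodnitsky's type [12], [13].

## II. Preliminaries

*Random Sources of Information and Keys:* The alphabets $\mathcal X_1,\mathcal X_2$ are finite fields of sizes $q_1,q_2$. The source $(\boldsymbol X_1,\boldsymbol X_2)$ has law $P_{X_1X_2}^n$. It has *full support* if $P_{X_1X_2}$ is positive everywhere.

A *key law* is a distribution $W$ on $\mathcal X_1^n\times\mathcal X_2^n$ with uniform marginals. Keys are independent of the source. Throughout, $P=P_{K_1K_2}$ is a distribution on $\mathcal X_1\times\mathcal X_2$ with uniform marginals.

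*Notations:* Logarithms are to base 2, and $\ell:=\ln n$. Field operations are written $+$ and $-$. For a permutation $\pi$, put $\pi\boldsymbol k:=(k_{\pi(1)},\dots,k_{\pi(n)})$. We write $\mathbf e(x):=\exp(2\pi\sqrt{-1}\,x)$, and $\|x\|_{\mathbb T}$ is the distance from $x$ to the nearest integer. The letters $c,C$ denote positive constants that do not depend on $n$ or on the encoders.

### A. Basic System Description

Node $i$ holds a key $\boldsymbol k_i$ and forms the ciphertext $\boldsymbol C_i=\boldsymbol X_i+\boldsymbol k_i$. It publishes $\widetilde C_i=\varphi_i(\boldsymbol C_i)$, where $\varphi_i:\mathcal X_i^n\to\mathcal X_i^{m_i}$ is deterministic. Its rate is $(m_i/n)\log q_i$. The encoder is *affine* if $\varphi_i(\boldsymbol c)=\boldsymbol cA_i+b_i$.

The sink estimates the source from $\widetilde C_1,\widetilde C_2$ and the two keys.

### Eavesdropper Adversarial Model

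The eavesdropper sees $\widetilde C_1,\widetilde C_2$ and knows the encoders and the key law.

## III. Proposed Framework: Shuffled Keys

### On Reliability and Security

Under a key law $W$, let $p_{\rm e}(W)$ be the decoding error probability, and let
$$\Delta(W):=I(\widetilde C_1\widetilde C_2;\boldsymbol X_1\boldsymbol X_2).$$
Let $P^\pi$ be the law of $(\boldsymbol K_1,\pi\boldsymbol K_2)$ when $(\boldsymbol K_1,\boldsymbol K_2)\sim P^n$. The *shuffled leakage* is
$$\Delta_{\rm sh}:=\max_\pi\Delta(P^\pi).$$

With affine encoders, the sink's task is to recover the source from $(\boldsymbol X_1A_1,\boldsymbol X_2A_2)$, whatever the key law. We call the encoders *weakly reliable* if this can be done with probability at least $1/n$.

### The Aligned Case

Put $R_3:=R_1+R_2$. For a distribution $Q$ of $(X_1,X_2)$, let $H_1(Q),H_2(Q),H_3(Q)$ denote $H(X_1|X_2),H(X_2|X_1),H(X_1X_2)$. For uniform key marginals, the exponents of [1] are
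$$F:=\min_{j=1,2,3}\min_Q\{[R_j-H_j(Q)]^++D(Q\|P_{X_1X_2})\},$$
$$G:=\min\Big\{[\log q_1-R_1]^+,\ [\log q_2-R_2]^+,\ \min_Q\big([H(Q)-R_3]^++D(Q\|P)\big)\Big\}.$$

All rates are positive. The region $\mathcal R_{\rm sw}$ is given by $R_j>H_j(P_{X_1X_2})$ for $j=1,2,3$. The region $\mathcal R_{\rm key}$ is given by $R_1<\log q_1$, $R_2<\log q_2$ and $R_3<H(P)$. These are the regions where $F>0$ and $G>0$, respectively. On their intersection, [1, Theorem 1] provides affine encoders with
$$p_{\rm e}(P^n)\le2^{-n(F-o(1))},\qquad \Delta(P^n)\le2^{-n(G-o(1))}.$$

## IV. Main Results

Our main result is the following lower bound.

**Theorem 1.** *Let $\mathcal X_1=\mathcal X_2=\mathbb F_q$, and let the source have full support. Let $K_2=K_1$, or more generally $K_2=\alpha K_1+\alpha'$ with $\alpha\ne0$. For $n\ge n_0(q,P_{X_1X_2})$, every weakly reliable pair of affine encoders, of any rates, satisfies*
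$$\Delta_{\rm sh}\ge\tfrac12\log n-7\log\log n .$$

The logarithmic order cannot be improved.

**Theorem 2.** *Fix $P$ and $(R_1,R_2)\in\mathcal R_{\rm key}$. There are affine encoders of rates at most $R_1,R_2$ such that, for every source,*
$$p_{\rm e}\le2^{-n(F-o(1))},\qquad \Delta_{\rm sh}\le\frac{\log q_2}{G}\log n+O(1).$$
*Suppose also that $\chi_1(K_1)\chi_2(K_2)$ is nonconstant for all additive characters $\chi_1,\chi_2$ that are not both trivial. Then the encoders can be chosen with $\Delta_{\rm sh}\le2^{-cn}$ for large $n$.*

Nonlinear encoders lose nothing in either exponent.

**Theorem 3.**

*a) For any $R_1,R_2>0$ there is a sequence of codes with these rate bounds, depending only on the rates and alphabets, with the following property. For every source, every $P$ with $(R_1,R_2)\in\mathcal R_{\rm key}$, and every $\pi$,*
$$p_{\rm e}(P^\pi)\le2^{-n(F-o(1))},\qquad \Delta(P^\pi)\le2^{-n(G-o(1))}.\tag{1}$$
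*The $o(1)$ terms are uniform.*

*b) If $K_1=K_2$ over $\mathbb F_q$ and $R_1+R_2<\log q$, then (1) is attained, for every source and every $\pi$, by encoders whose output symbols are quadratic forms.*

Over prime fields, the character condition in Theorem 2 fails exactly when $q_1=q_2$ and $K_2$ is an affine function of $K_1$. This gives a dichotomy.

**Corollary 1.** *Let $q_1,q_2$ be prime, let the source have full support, and let $(R_1,R_2)\in\mathcal R_{\rm sw}\cap\mathcal R_{\rm key}$. Consider affine encoders with these rate bounds and vanishing error. Their least shuffled leakage is $\Theta(\log n)$ if $q_1=q_2$ and $K_2$ is an affine function of $K_1$. Otherwise it is exponentially small.*

For $K_1=K_2$, the coefficient of $\log n$ lies between $1/2$ and $\log q/(\log q-R_1-R_2)$. We do not determine it.

We next state the result on codes behind Theorem 1. For a linear code $V\subseteq\mathbb F_q^n$ and a coordinate set $B$, let $\operatorname{rk}(B)$ be the dimension of the projection of $V$ on $B$. Put
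$$\nu(B):=|B|-\operatorname{rk}(B)=\dim\{x\in V^\perp:\operatorname{supp}x\subseteq B\}.$$
Let $T_\varepsilon$ contain each coordinate independently with probability $\varepsilon$. We call $V$ *$\varepsilon$-regular* if
$$\mathbf E\,\nu(T_\varepsilon)\le\nu_0:=2\sqrt n\,\ell .$$
By Lemma 1 below, this holds whenever $V^\perp$ corrects random erasures of rate $\varepsilon$ with probability at least $1/n$.

**Proposition 1.** *Fix $q$ and $0<\varepsilon<1$, and let $n\ge n_0(q,\varepsilon)$. Let $k$ be the largest integer with $q^k\le\sqrt n/\ell^6$. For any $\varepsilon$-regular codes $V_1,V_2\subseteq\mathbb F_q^n$, there are a $k\times n$ matrix $\Gamma$ and a permutation $\pi$ such that:*

- *every row $v$ of $\Gamma$ satisfies $v\in V_1$ and $\pi v\in V_2$;*
- *every vector of $\mathbb F_q^k$ occurs at least $n/(2q^k)$ times as a column of $\Gamma$.*

## V. Security under Partial and Noisy Reuse of Keys

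The separation is not confined to exact copies. A key law has *overlap at most $\sigma$* if at most $\sigma n$ specified symbols of the second key are copies of distinct specified symbols of the first, and the others are fresh uniform symbols.

**Theorem 4.** *Let $\mathcal X_1=\mathcal X_2=\mathbb F_q$, let the source have full support, and let $n$ be large.*

*a) If $1-1/q<\sigma\le1$, every weakly reliable affine pair leaks at least $\log q-o(1)$ bits under some key law of overlap at most $\sigma$.*

*b) If $\sigma<1-1/q$, $R_1<\log q$, and $R_2$ is small enough in terms of $\sigma$ and $q$, some affine pair has error exponent at least $F$ and zero leakage under all laws of overlap at most $\sigma$.*

*c) If $R_1,R_2<\log q$ and $R_1+R_2<(2-\sigma)\log q$, some pair of general encoders has error exponent at least $F$ and exponentially small leakage under all laws of overlap at most $\sigma$.*

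*d) Fix $0<\rho<1$. Let $K_2=K_1$ with probability $1-\rho$, and let $K_2$ be a fresh uniform symbol otherwise. Every weakly reliable affine pair has $\Delta_{\rm sh}\ge\frac12(1-\rho)^{2n}$.*

For example, take binary keys of overlap at most $0.51$, so that their joint entropy is at least $1.49n$. Affine encoders then protect no full-support source, however small its entropy. General encoders are secure whenever $R_1,R_2<1$ and $R_1+R_2<1.49$.

In part d), the secrecy exponent of affine encoders tends to zero with $\rho$. Theorem 3 attains $G\ge\log q-R_1-R_2$ for every $\rho$, because $P\le1/q$ gives $H(Q)+D(Q\|P)\ge\log q$. The ratio of the two exponents is thus unbounded, even for keys of full support.

## VI. Proof of the Main Results

Subsections A–C prove the lower bound. Subsections D–F prove the remaining theorems. Throughout, $n$ is sufficiently large.

### A. From Reliability to Regular Codes

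For affine encoders, let $V_i\subseteq\mathbb F_q^n$ be the column space of $A_i$. The message $\widetilde C_i$ determines $\langle v,\boldsymbol C_i\rangle$ for every $v\in V_i$.

**Lemma 1.** *If $\mathbf E\,q^{-\nu(T_\varepsilon)}\ge1/n$, then $V$ is $\varepsilon$-regular. For a full-support source over $\mathbb F_q$ and a weakly reliable affine pair, both $V_1$ and $V_2$ are $\varepsilon$-regular, where $\varepsilon:=q\min P_{X_1X_2}$.*

*Proof.* Adding a coordinate increases $\nu$ by 0 or 1. The bounded differences inequality, in its moment generating function form, gives
$$\frac1n\le\mathbf E\,e^{-\nu(T_\varepsilon)/\sqrt n}\le\exp\Big(-\frac{\mathbf E\,\nu(T_\varepsilon)}{\sqrt n}+\frac18\Big).$$
This proves the first claim.

Each conditional law of $X_1$ given $X_2$ is a mixture in which the uniform law has weight $\varepsilon$. We can therefore generate the source together with a set $T\sim T_\varepsilon$ so that
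$$\boldsymbol X_1|_T\text{ is uniform given }(T,\boldsymbol X_2,\boldsymbol X_1|_{T^c}).\tag{2}$$
Given this triple and $\boldsymbol X_1A_1$, there remain $q^{\nu(T)}$ equally likely values of $\boldsymbol X_1$. Hence $\mathbf E\,q^{-\nu(T)}\ge1/n$ for $V_1$. The argument for $V_2$ is symmetric. ∎

### B. Types of Random Subcodes and Their Properties

Let $V$ be $\varepsilon$-regular. Let $\Gamma$ have $k$ independent uniform rows from $V$, and call its columns $\Gamma_1,\dots,\Gamma_n$. For $a\in\mathbb F_q^k$, let $N_a$ be the number of columns equal to $a$. Put
$$S:=q^k,\qquad \omega:=n/S,\qquad N:=(N_a)_a\in\mathbb Z^S .$$
Constants in this subsection depend only on $q$ and $\varepsilon$. The next four lemmas are proved in the Appendix.

**Lemma 2.** *For any $k\ge1$ and $0<\gamma\le1$,*
$$\Pr[\|N-\omega\boldsymbol 1\|_2>\gamma\omega]\le\exp(-\varepsilon^2\gamma^2\omega/16+\nu_0+2S).$$

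From now on $k$ is as in Proposition 1, so that
$$S\le\sqrt n/\ell^6,\qquad \omega\ge\sqrt n\,\ell^6,\qquad k\le\ell.\tag{3}$$

**Lemma 3.** *There is a power $d\ge2$ of the characteristic of $\mathbb F_q$, depending only on $q$ and $\varepsilon$, with the following property. Suppose that $f:\mathbb F_q^k\to\mathbb R$ satisfies*
$$\mathbf E_{a,a'}\|d(f(a)-f(a'))\|_{\mathbb T}^2\ge\frac1{100S}$$
*for independent uniform $a,a'$. Then $\big|\mathbf E\,\mathbf e\big(\sum_tf(\Gamma_t)\big)\big|\le e^{-c\omega/\ell}$.*

**Lemma 4.** *For this $d$, $\Pr[d\text{ divides }N_a\text{ for all }a\ne0]\ge e^{-CS\ell}$.*

**Lemma 5.** *Let $\Phi$ be entire with $|\Phi(z)|\le e^{\tau|\operatorname{Im}z|}$ for all $z$. If $|\Phi(x_0)|\ge e^{-\tau}$ for some $x_0\in[0,1]$, then $\int_0^1\ln|\Phi(x)|\,dx\ge-33\tau$.*

*Proof of Proposition 1.* Let $N^{(i)}$ be the count vector obtained from $V_i$. For $y\in\mathbb Z^{S-1}$, indexed by the nonzero $a$, put
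$$\mu_i(y):=\Pr[N^{(i)}_a=d\,y_a\text{ for all }a\ne0].$$
The vector $y$ determines all counts, because they sum to $n$. Two matrices with the same counts differ by a column permutation. It therefore suffices to find $y$ with $\mu_1(y)\mu_2(y)>0$ whose counts are all at least $\omega/2$. Suppose that there is none.

*Step 1: Each $\mu_i$ has almost no high frequencies.* Let $\hat\mu_i(\xi):=\sum_y\mu_i(y)\mathbf e(\xi\cdot y)$ for $\xi\in[-\frac12,\frac12]^{S-1}$, and put $\xi_0:=0$. Define
$$\Omega:=\{(\zeta_a-\zeta_0)_{a\ne0}:\ \zeta\in\mathbb R^S,\ \|\zeta\|_2\le\tfrac1{10}\}\subseteq[-\tfrac15,\tfrac15]^{S-1}.$$

If $\xi\notin\Omega$, then $\sum_a\|\xi_a-\xi_{a'}\|_{\mathbb T}^2>1/100$ for every $a'$. Otherwise, let $\zeta_a$ be the representative of $\xi_a-\xi_{a'}$ modulo 1 of least absolute value. Then $\zeta_a-\zeta_0\equiv\xi_a$. The two sides have absolute values at most $1/5$ and $1/2$, so they are equal, and $\xi\in\Omega$.

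By orthogonality of characters, $\hat\mu_i(\xi)$ is the average of $\mathbf E\,\mathbf e(\sum_tf(\Gamma_t))$ over the functions
$$f(0)=0,\qquad f(a)=(\xi_a+j_a)/d,\qquad j_a\in\{0,\dots,d-1\}.$$
For $\xi\notin\Omega$, Lemma 3 applies to each of them. Hence $|\hat\mu_i(\xi)|\le\delta:=e^{-c\omega/\ell}$ outside $\Omega$.

For real $y$, define
$$g_i(y):=\int_\Omega\hat\mu_i(\xi)\,\mathbf e(-\xi\cdot y)\,d\xi .$$
Then $|g_i|\le1$. Writing $\|\cdot\|_{\mathbb Z}$ for the Euclidean norm of a function on $\mathbb Z^{S-1}$, Parseval's identity gives $\|g_i-\mu_i\|_{\mathbb Z}\le\delta$.

*Step 2: The product $g_1g_2$ is small everywhere.* By our supposition and Lemma 2 with $\gamma=1/2$, we have $\sum_y\mu_1(y)\mu_2(y)\le\delta$. Thus $\|g_1g_2\|_{\mathbb Z}\le3\delta$.

For all real $y$ we can write $g_1(y)g_2(y)=\int h(\xi)\mathbf e(-\xi\cdot y)\,d\xi$, where $h$ is a convolution supported in $\Omega+\Omega\subseteq[-\frac25,\frac25]^{S-1}$. Therefore
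$$|g_1(y)g_2(y)|\le\|h\|_{L^1}\overset{(a)}\le\|h\|_{L^2}\overset{(b)}=\|g_1g_2\|_{\mathbb Z}\le3\delta.\tag{4}$$
Step (a) is the Cauchy–Schwarz inequality and step (b) is Parseval's identity, both on the unit cube.

*Step 3: Each $g_i$ is large somewhere near the mean.* The support of $\mu_i$ has at most $(n+1)^S$ points. By Lemma 4, some $y_i$ has $\mu_i(y_i)\ge e^{-CS\ell}$.

Put $\tau:=\omega/\ell^2$. By (3), the bound of Lemma 2 with $\gamma=\ell^{-2}$ is smaller than $e^{-CS\ell}$. So the count vector $n_i\in\mathbb Z^S$ belonging to $y_i$ satisfies $\|n_i-\omega\boldsymbol1\|_2\le\tau$. Also by (3),
$$|g_i(y_i)|\ge e^{-CS\ell}-\delta\ge e^{-\tau}.$$

*Step 4: Contradiction.* Let $\xi\in\Omega$ arise from $\zeta$. The entries of $n_2-n_1$ sum to zero, so
$$|\xi\cdot(y_2-y_1)|=\frac{|\zeta\cdot(n_2-n_1)|}d\le\frac\tau{10}.$$
Hence $\Phi_i(z):=g_i(y_1+z(y_2-y_1))$ extends to an entire function with $|\Phi_i(z)|\le e^{\tau|\operatorname{Im}z|}$. Apply Lemma 5 to $\Phi_1$ at $0$ and to $\Phi_2$ at $1$. Together with (4), this gives
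$$-\frac{66\,\omega}{\ell^2}\le\int_0^1\ln|\Phi_1(x)\Phi_2(x)|\,dx\le\ln3-\frac{c\,\omega}\ell ,$$
which is false for large $n$. ∎

### C. Proof of Theorem 1

By Lemma 1, Proposition 1 applies to $V_1,V_2$. Take its $\Gamma$ and $\pi$, and use the key law $P^\pi$. For each row $v$ of $\Gamma$, the eavesdropper computes
$$\langle v,\boldsymbol C_1\rangle-\alpha^{-1}\langle\pi v,\boldsymbol C_2\rangle=\langle v,\boldsymbol X_1\rangle-\alpha^{-1}\langle\pi v,\boldsymbol X_2\rangle+\text{constant}.$$
The keys cancel because $\langle\pi v,\pi\boldsymbol K_2\rangle=\langle v,\boldsymbol K_2\rangle$. Let $L\in\mathbb F_q^k$ collect these values. Then
$$\Delta(P^\pi)\overset{(a)}\ge H(L)\overset{(b)}\ge\mathbf E[\operatorname{rank}\Gamma|_T]\log q\overset{(c)}\ge\big(1-k(1-\varepsilon)^{\omega/2}\big)k\log q .$$
Step (a) holds because $L$ is a function of the messages and also of the source. Step (b) follows by conditioning as in (2). Step (c) holds because each unit vector occurs at least $\omega/2$ times as a column.

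Finally, $k\log q\ge\frac12\log n-6\log\ell-\log q$. ∎

### D. Upper Bounds on the Error Probability and the Leakage

We may now assume $R_i<\log q_i$. Put $m_i:=\lfloor nR_i/\log q_i\rfloor$, $M_i:=q_i^{m_i}$ and $M_3:=M_1M_2$.

We use the minimum entropy decoder [14]. Among the source pairs consistent with the keys and messages, it outputs one of least empirical entropy.

Let $\boldsymbol x$ have joint type $Q$. A *competitor* is a pair $\boldsymbol x'\ne\boldsymbol x$ of no greater empirical entropy. It has class 1, 2 or 3 according as it differs from $\boldsymbol x$ in the first component only, in the second only, or in both. By the usual type bounds, class $j$ has at most
$$L_j(Q):=(n+1)^{q_1q_2}2^{nH_j(Q)}$$
members. Let $e_j(Q)$ be the probability that some competitor of class $j$ is consistent, when the source is uniform on the type class.

**Lemma 6.** *If $e_j(Q)\le2^{o(n)}\big(L_j(Q)/M_j+q_2^{-n}\big)$ uniformly in $j$ and $Q$, then $p_{\rm e}\le2^{-n(F-o(1))}$ for every source.*

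*Proof.* The type $Q$ has probability at most $2^{-nD(Q\|P_{X_1X_2})}$, and $e_j(Q)\le1$. Summing over types gives $p_{\rm e}\le2^{o(n)}(2^{-nF}+q_2^{-n})$. It remains to note that $F\le R_2<\log q_2$. ∎

For a key law $W$ and $\eta>0$, let $W_\eta:=\min\{W,\eta/M_3\}$. Let $\beta=\beta(W,\eta)$ be the mass removed. Let $\chi^2_{\boldsymbol x}$ be the chi-square divergence of the messages from the uniform law, when the source is $\boldsymbol x$ and the keys have law $W_\eta/(1-\beta)$.

**Lemma 7.** *We have*
$$\Delta(W)\le\beta\log M_3+\max_{\boldsymbol x}\log(1+\chi^2_{\boldsymbol x}).$$
*If $\eta\ge2^{-nG}$, then $\beta(P^\pi,\eta)\le(n+1)^{q_1q_2}2^{-nG}$.*

*Proof.* The leakage is at most the largest divergence of a conditional message law from the uniform law. The first claim follows from convexity and the bound $D\le\log(1+\chi^2)$.

For the second claim we may take $\pi$ to be the identity. If a key pair of type $Q$ has probability above $\eta/M_3$, then
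$$H(Q)-R_3+D(Q\|P)<G\le[H(Q)-R_3]^++D(Q\|P).$$
This forces $H(Q)<R_3$, and hence $D(Q\|P)\ge G$. Sum over these types. ∎

### E. Random Coding Arguments

The next lemma counts linearly independent tuples, in the manner of Zyablov and Pinsker [15].

**Lemma 8.** *Let $w:\mathbb F_q^n\to[0,w^*]$, let $A$ be a uniform $n\times m$ matrix, and put $\mu:=q^{m-n}\sum_bw(b)$. For any integer $r\ge1$ and any $z>0$,*
$$\Pr\Big[\sum_{u\ne0}w(Au)\ge q^rw^*+z\Big]\le(\mu/z)^r.$$

*Proof.* Sum $\prod_jw(Au_j)$ over the linearly independent tuples $(u_1,\dots,u_r)$. The expectation of this sum is at most $\mu^r$. On the stated event, the vectors outside the span of any shorter tuple have total weight at least $z$. The sum is then at least $z^r$, and Markov's inequality applies. ∎

*Proof of Theorem 2.* Choose $A_1,A_2$ independently and uniformly. Each property below holds with probability $1-o(1)$.

We have $\mathbf E\,e_j(Q)\le L_j(Q)/M_j$. Markov's inequality and Lemma 6 give the error bound. Also, $A_1$ has full column rank.

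Put $W=P^n$ and $\eta=2^{-nG}$. Fix a nontrivial additive character $\chi_i$ of each field. For a measure $0\le U\le W$, define
$$\hat U(a,b):=\sum_{\boldsymbol k}U(\boldsymbol k)\chi_1(\langle a,\boldsymbol k_1\rangle)\chi_2(\langle b,\boldsymbol k_2\rangle),\qquad w_U(b):=\sum_u|\hat U(A_1u,b)|^2.$$
The first marginal of $U$ is at most $q_1^{-n}$. Parseval's identity therefore gives
$$w_U(b)\le\sum_a|\hat U(a,b)|^2\le\sum_{\boldsymbol k}U(\boldsymbol k).\tag{5}$$

Write $w:=w_{W_\eta}$. Then $w\le1$ and $\sqrt w\le\sqrt{w_W}+\sqrt\beta$. Under $P^\pi$, Parseval's identity on the message space gives
$$(1-\beta)^2\chi_{\boldsymbol x}^2\le\beta+\sum_{u\ne0}w(\pi^{-1}A_2u).\tag{6}$$
Here $\beta$ bounds the terms with $b=0$ and $a\ne0$, by (5) for $U=W-W_\eta$ and because $\hat W(a,0)=0$.

Let $\mu:=M_2q_2^{-n}\sum_bw(b)$. Separating the term $u=0$ in the definition of $w$, we obtain
$$\mathbf E_{A_1}\mu\le M_2q_2^{-n}+M_3\sum_{\boldsymbol k}W_\eta(\boldsymbol k)^2\le2\eta.$$
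So we may assume $\mu\le n\eta$.

Apply Lemma 8 to $A_2$ with $w^*=z=1$ and $r=\lceil(\log n)/G\rceil$. The probability of failure for some $\pi$ is at most
$$n!\,(n\eta)^r\le n!\,n^{r-n}=o(1).$$
By (6) and Lemma 7, $\Delta_{\rm sh}\le r\log q_2+O(1)$.

Now assume the character condition. All nontrivial Fourier coefficients of $P$ then have modulus at most some $\lambda<1$. Since $R_2<\log q_2$, a union bound gives $\kappa>0$ such that every $A_2u$ with $u\ne0$ has weight at least $\kappa n$.

For $b$ of weight at least $\kappa n$, the function $a\mapsto|\hat W(a,b)|^2$ is at most $\lambda^{2\kappa n}$. It vanishes at $0$, and its sum is at most 1 by (5). Apply Lemma 8 to this function and $A_1$, with $z=\sqrt\eta$ and a constant $r>2(\log q_2)/G$. Since $M_1q_1^{-n}\le\eta$, a union bound over $b$ gives
$$w_W(b)\le q_1^r\lambda^{2\kappa n}+\sqrt\eta$$
for all such $b$. Hence $w(b)\le2^{-cn}$ for these $b$.

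Finally, apply Lemma 8 to $A_2$ and the restriction of $w$ to these $b$, with $z=\sqrt\eta$ and $r=\lceil2(\log n)/G\rceil$. Again $n!\,(n\sqrt\eta)^r=o(1)$. Since $q_2^r$ is polynomial in $n$, the right side of (6) is exponentially small for all $\pi$. ∎

*Proof of Theorem 3 a).* Let $\mathcal W$ be any family of at most $e^{n^2}$ key laws. Choose all values of $\varphi_1,\varphi_2$ independently and uniformly. We first show that, with probability $1-o(1)$, the code is good for all $W\in\mathcal W$.

*Reliability.* Let $a(Q)$ be the mean number, over the source and the first key, of class 3 competitors that are consistent at node 1. Each of $e_1(Q),e_2(Q),a(Q)$ involves only one key, so none depends on $W$. Their expectations are at most $L_1/M_1$, $L_2/M_2$ and $L_3/M_1$. By Markov's inequality, these bounds hold for all $Q$ up to a polynomial factor.

To bound $e_3(Q)$, fix $\varphi_1$, $Q$ and $W$. For distinct $\boldsymbol c,\boldsymbol c'\in\mathcal X_2^n$, let $E(\boldsymbol c,\boldsymbol c')$ be the following event over the source and keys: $\boldsymbol C_2=\boldsymbol c$, and some class 3 competitor that is consistent at node 1 has second ciphertext $\boldsymbol c'$. The probabilities of these events sum to at most $a(Q)$.

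Order $\mathcal X_2^n$, and put
$$Y_{\boldsymbol c}:=\Pr\Big[\bigcup_{\boldsymbol c'<\boldsymbol c:\ \varphi_2(\boldsymbol c')=\varphi_2(\boldsymbol c)}E(\boldsymbol c,\boldsymbol c')\Big]\in[0,q_2^{-n}].$$
Reveal $\varphi_2$ in this order. Given the earlier values, $Y_{\boldsymbol c}$ has mean at most $\sum_{\boldsymbol c'}\Pr[E(\boldsymbol c,\boldsymbol c')]/M_2$. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbf E\exp\Big(q_2^n\sum_{\boldsymbol c}Y_{\boldsymbol c}\Big)\le\exp\big(2q_2^na(Q)/M_2\big).$$
The reverse order handles $\boldsymbol c'>\boldsymbol c$. Thus, except with probability $2e^{-n^3}$,
$$e_3(Q)\le4a(Q)/M_2+2n^3q_2^{-n}.$$
A union bound over $Q$ and $W$ gives the hypothesis of Lemma 6.

*Security.* Let $Z$ be a sum of independent variables in $[0,b]$. Bernstein's inequality gives
$$|Z-\mathbf EZ|\le2\sqrt{n^3b\,\mathbf EZ}+n^3b\tag{7}$$
except with probability $2e^{-n^3}$.

Fix $W$, a source value $\boldsymbol x$, a message pair $(z_1,z_2)$, and a power of two $\eta$ with $\max_iM_iq_i^{-n}\le\eta\le n^{-7}$. Put
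$$r(\boldsymbol k_2):=\sum_{\boldsymbol k_1}W_\eta(\boldsymbol k_1,\boldsymbol k_2)\,\mathbb 1[\varphi_1(\boldsymbol x_1+\boldsymbol k_1)=z_1].$$
Both the mean and the individual terms of this sum are at most $\eta/M_3$. In $\sum_{\boldsymbol k_2}r(\boldsymbol k_2)$, each $\boldsymbol k_1$ contributes at most $q_1^{-n}\le\eta/M_1$. Applying (7) over $\varphi_1$ gives
$$\max_{\boldsymbol k_2}r(\boldsymbol k_2)=\frac{O(n^3\eta)}{M_3},\qquad\sum_{\boldsymbol k_2}r(\boldsymbol k_2)=\frac{1-\beta+O(\sqrt{n^3\eta})}{M_1}.$$
Applying (7) over $\varphi_2$ then gives
$$\sum_{\boldsymbol k_2}r(\boldsymbol k_2)\,\mathbb 1[\varphi_2(\boldsymbol x_2+\boldsymbol k_2)=z_2]=\frac{1-\beta+O(n^3\sqrt\eta)}{M_3}.$$

A union bound makes this hold for all the choices at once. If $\beta\le1/2$, then $\chi^2_{\boldsymbol x}=O(n^6\eta)$. Lemma 7 yields
$$\Delta(W)=O\big(n^8\eta+n\beta(W,\eta)\big).\tag{8}$$
This also holds when $\eta>n^{-7}$ or $\beta>1/2$, because $\Delta=O(n)$.

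*Universality.* Take a $2^{-n^{3/2}}$-net, in total variation, of the distributions $P$ with uniform marginals. It has $2^{O(n^{3/2})}$ points. Let $\mathcal W$ consist of all their shuffles.

Replacing $P$ by a nearest net point moves $P^\pi$ by at most $n2^{-n^{3/2}}$. This changes $p_{\rm e}$ and $\beta$ by superexponentially small amounts. By continuity of entropy, the same is true of $\Delta$. Now take $\eta\in[2^{-nG},2^{1-nG})$ in (8) and use Lemma 7. ∎

*Proof of Theorem 3 b).* Let each output symbol be $\sum_{s<t}a_{st}c_sc_t$, with all coefficients independent and uniform. Put $r:=\lceil n^{2/3}\rceil$.

*Security.* For $(u_1,u_2)\ne0$, consider the polynomial
$$f(\boldsymbol k):=\langle u_1,\varphi_1(\boldsymbol x_1+\boldsymbol k)\rangle+\langle u_2,\varphi_2(\boldsymbol x_2+\pi\boldsymbol k)\rangle.$$
The matrix $B$ of its polar bilinear form does not depend on $\boldsymbol x$. It is uniform among the symmetric matrices with zero diagonal.

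If $\operatorname{rank}B\le n-r$, some set $I$ of $n-r$ rows spans all rows. Let $J$ be its complement. Then $B_{JI}=\Lambda B_{II}$ and $B_{JJ}=\Lambda B_{II}\Lambda^{\mathsf T}$ for some $\Lambda$. The last expression is the same for every solution $\Lambda$ of the first equation, so $B_{JJ}$ is determined by the other entries. The event thus has probability at most $2^nq^{-r(r-1)/2}$. By a union bound, with probability $1-o(1)$ it occurs for no $(u_1,u_2,\pi)$.

For a nontrivial character $\chi$, expanding the square gives $|\mathbf E_{\boldsymbol k}\chi(f(\boldsymbol k))|^2\le q^{-\operatorname{rank}B}$. By Parseval's identity,
$$\Delta(P^\pi)\le\log(1+M_3q^{r-n}).$$
This is the claimed bound, since here $G=\log q-R_3$.

*Reliability.* For a difference $\boldsymbol d_i\ne0$, the condition $\varphi_i(\boldsymbol C_i+\boldsymbol d_i)=\varphi_i(\boldsymbol C_i)$ consists of $m_i$ affine equations in $\boldsymbol k$. Their coefficient vectors do not depend on $\boldsymbol x$. They are independent, and each is uniform on a subspace of dimension at least $n-1$.

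For any competitor there are at most $m_1+m_2\le(1-c)n$ equations. The probability that at least $r$ coefficient vectors lie in the span of their predecessors is at most $2^nq^{-r(cn-1)}$. With probability $1-o(1)$, this happens for no $(\boldsymbol d_1,\boldsymbol d_2,\pi)$. Then $e_j(Q)\le q^rL_j(Q)/M_j$, and Lemma 6 applies. ∎

### F. Proof of Theorem 4

For a) and d), take $\Gamma$ and $\pi$ as in Subsection C. The nonzero words in the row space of $\Gamma$ have average weight at most $(1-1/q)nS/(S-1)$. Some such word $v$ therefore has weight $w$ with
$$\omega/2\le w\le(1-1/q+o(1))n.$$
By (2), the law of $L:=\langle v,\boldsymbol X_1\rangle-\langle\pi v,\boldsymbol X_2\rangle$ tends to the uniform law on $\mathbb F_q$.

a) Let $\boldsymbol K_2$ copy $\boldsymbol K_1$ on the support of $v$ only, and give $\pi\boldsymbol K_2$ to node 2. The eavesdropper learns $L$.

b) Choose $A_1,A_2$ uniformly. With probability $1-o(1)$, the error bound holds and $A_1$ has full column rank. By the Gilbert–Varshamov argument, every $A_2u$ with $u\ne0$ also has weight above $\sigma n$. Every nontrivial linear combination of the output symbols then involves a fresh key symbol, or is a nonzero form in the first key alone. So the messages are exactly uniform for every source value.

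c) There are at most $(n+1)^n$ such laws. Use them as $\mathcal W$ in the proof of Theorem 3 a). Each has probabilities at most $q^{-(2-\sigma)n}$. Hence (8) applies with $\beta=0$ and an exponentially small $\eta$.

d) The eavesdropper learns $L+Z$, where $Z$ is independent of the source. It is zero with probability $(1-\rho)^w$ and is drawn uniformly otherwise. The total variation distance between the law of $(L,L+Z)$ and the product of its marginals is $(1-\rho)^w(1-1/q-o(1))$. Pinsker's inequality gives the claim. ∎

## Appendix

### A. Proof of Lemma 2

Let $Z_t\in\mathbb R^S$ be the indicator vector of $\Gamma_t$ minus $\boldsymbol1/S$. Then $\|Z_t\|_2\le1$, and
$$\varepsilon(N-\omega\boldsymbol1)=\mathbf E_T\sum_{t\in T}Z_t,\qquad T\sim T_\varepsilon.$$
For each $T$, choose $I(T)\subseteq T$ with $|I(T)|=\operatorname{rk}(I(T))=\operatorname{rk}(T)$. The columns indexed by $I(T)$ are independent and uniform. Since $\nu(T)$ columns are omitted,
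$$\varepsilon\|N-\omega\boldsymbol1\|_2\le\nu_0+\mathbf E_T\Big\|\sum_{t\in I(T)}Z_t\Big\|_2.$$

There is a set of at most $5^S$ unit vectors $u$ such that $\|z\|_2\le2\max_u\langle u,z\rangle$ for all $z$. For each of them, $\langle u,Z_t\rangle$ with $t\in I(T)$ has mean zero, modulus at most 1, and variance at most $1/S$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain, for $0<\lambda\le1/2$,
$$\mathbf E_\Gamma\exp\Big(\lambda\Big\|\sum_{t\in I(T)}Z_t\Big\|_2\Big)\le5^Se^{4\lambda^2\omega}.$$
Jensen's inequality over $T$ and Markov's inequality bound the required probability by $5^S\exp(4\lambda^2\omega-\lambda\varepsilon\gamma\omega+\lambda\nu_0)$. Take $\lambda=\varepsilon\gamma/8$. ∎

### B. Proof of Lemma 3

*Step 1: Common supports of random codewords have small $\nu$.* Put $\theta:=(q^\varepsilon-1)/(q-1)$. For every set function $g$ with increments in $[0,1]$, we claim that
$$\mathbf E\,q^{g(T_\theta)}\le q^{\mathbf E\,g(T_\varepsilon)}.\tag{9}$$
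This is an inequality of the type in [12], [13], and we include its short proof.

Let $a$ and $b$ be the conditional means of $q^{g(T_\theta)}$ when the last coordinate is absent and present. Then $1\le b/a\le q$. Concavity of $x^\varepsilon$ on $[1,q]$ gives $(1-\theta)a+\theta b\le a^{1-\varepsilon}b^\varepsilon$. Induction on $n$ proves (9). In particular,
$$\sum_{x\in V^\perp}\theta^{|\operatorname{supp}x|}=\mathbf E\,q^{\nu(T_\theta)}\le q^{\nu_0}.$$

Choose an integer $s\ge1$ such that $\rho_s:=(1-1/q)^s$ satisfies $\rho_s^\varepsilon\le\theta$. Let $h^1,\dots,h^s$ be independent uniform words of $V$, and let $B$ be the intersection of their supports.

For any set $J$, we have $\Pr[J\subseteq B]\le\rho_s^{\operatorname{rk}(J)}$. We also have $\varepsilon|J|=\mathbf E|J\cap T_\varepsilon|\le\operatorname{rk}(J)+\nu_0$. Hence
$$\mathbf E\,q^{\nu(B)}=\sum_{x\in V^\perp}\Pr[\operatorname{supp}x\subseteq B]\le\rho_s^{-\nu_0}\sum_{x\in V^\perp}\theta^{|\operatorname{supp}x|}\le e^{C\nu_0}.\tag{10}$$

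*Step 2: A high derivative of $f$ is not close to a character.* Let $p$ be the characteristic, and put $d:=p^{s+1}$. Write $\nabla_uf(a):=f(a+u)-f(a)$. By the hypothesis, some $u$ has
$$\mathbf E_a\|d\,\nabla_uf(a)\|_{\mathbb T}^2\ge1/(100S).$$
Fix this $u$ and write $\nabla=\nabla_u$.

The identity $(1+\nabla)^p=1$ gives $p\nabla=\nabla^2R(\nabla)$ for an integer polynomial $R$. Thus $d\nabla=R(\nabla)^{s+1}\nabla^{s+2}$. The operator $R(\nabla)^{s+1}$ is an integer combination of translations whose absolute coefficients sum to at most $C$. The triangle inequality gives
$$\mathcal E:=\mathbf E_a\|\nabla^{s+2}f(a)\|_{\mathbb T}^2\ge c/S.$$

For any function $g$ of modulus one,
$$|\mathbf E\,g|^2\le\mathbf E\Big|\frac{g(a)+g(a+u)}2\Big|^2=\frac{1+\operatorname{Re}\mathbf E\,g(a+u)\overline{g(a)}}2.\tag{11}$$
Apply (11) to $g=\mathbf e(\nabla^{s+1}f)$, and use $\cos2\pi x\le1-8\|x\|_{\mathbb T}^2$. This gives $|\mathbf E\,\mathbf e(\nabla^{s+1}f)|\le1-2\mathcal E$.

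Next apply (11) to $\mathbf e(\nabla^sf)$ times an arbitrary character. It follows that every Fourier coefficient of $\mathbf e(\nabla^sf)$ has modulus at most $\sqrt{1-\mathcal E}\le e^{-c/S}$.

*Step 3: Repeated Cauchy–Schwarz.* For $h\in V$, adding $h_tu$ to each column $\Gamma_t$ preserves the law of $\Gamma$. Write $\Gamma+uh$ for the result. For any function $\Psi$,
$$|\mathbf E\Psi(\Gamma)|^2\le\mathbf E_\Gamma|\mathbf E_h\Psi(\Gamma+uh)|^2=\mathbf E_h\mathbf E_\Gamma\,\Psi(\Gamma+uh)\overline{\Psi(\Gamma)}.$$
Applying this $s$ times, with Jensen's inequality, gives
$$\Big|\mathbf E\,\mathbf e\Big(\sum_tf(\Gamma_t)\Big)\Big|^{2^s}\le\mathbf E_{h^1,\dots,h^s}\Big|\mathbf E_\Gamma\prod_{t\in B}\mathbf e\big(\nabla_{h^1_tu}\cdots\nabla_{h^s_tu}f(\Gamma_t)\big)\Big|.\tag{12}$$
Coordinates outside $B$ disappear because $\nabla_0=0$.

The tuple $(\Gamma_t)_{t\in B}$ is uniform on a subgroup of $(\mathbb F_q^k)^B$ of index $q^{k\nu(B)}$. Expand each factor in characters. The inner expectation becomes a sum of $q^{k\nu(B)}$ products of Fourier coefficients, each coefficient having modulus at most 1.

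Let $n_*$ be the number of $t$ with $h^1_t=\dots=h^s_t=1$. At these coordinates Step 2 applies. The inner expectation thus has modulus at most $q^{k\nu(B)}e^{-cn_*/S}$.

Lemma 2, with $s$ rows and $\gamma=1/2$, gives $n_*\ge n/(2q^s)$ except with probability $e^{-cn}$. So the right side of (12) is at most
$$e^{-cn}+\mathbf E\min\{1,q^{k\nu(B)}e^{-c\omega}\}\overset{(a)}\le e^{-cn}+e^{C\nu_0-c\omega/k}\overset{(b)}\le e^{-c'\omega/\ell}.$$
Step (a) uses $\min\{1,z\}\le z^{1/k}$ and (10). Step (b) uses (3). Taking the $2^s$-th root completes the proof. ∎

### C. Proof of Lemma 4

Warning's second theorem [16] states the following. If polynomials in $m$ variables over $\mathbb F_q$ have degrees summing to $b$ and have a common zero, then they have at least $q^{m-b}$ common zeros.

Use linear coordinates on $V^k$. The indicator of $\Gamma_t=a$ is the polynomial
$$\prod_{j=1}^k\big(1-(\Gamma_{jt}-a_j)^{q-1}\big),$$
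which has degree less than $kq$. The residue of $\binom{N_a}{p^j}$ modulo $p$ is the elementary symmetric polynomial of degree $p^j$ in these $n$ indicators.

By Lucas' theorem, $d=p^{s+1}$ divides $N_a$ exactly when these residues vanish for $j=0,\dots,s$. Over all $a\ne0$, the degrees sum to at most $Sdkq$, and $\Gamma=0$ is a common zero. The probability is therefore at least $q^{-Sdkq}\ge e^{-CS\ell}$. ∎

### D. Proof of Lemma 5

Put $J:=\int_0^1\ln|\Phi(x)|\,dx\le0$. In each half-plane, one of the functions $\Phi(z)e^{\pm\sqrt{-1}\,\tau z}$ is holomorphic and bounded by 1. Hence $\ln|\Phi(z)|-\tau|\operatorname{Im}z|$ is at most the Poisson integral of $\ln|\Phi|$ over the real line.

Let $|z-x_0|=1$. For $x\in[0,1]$ we have $|z-x|\le2$, so the Poisson kernel there is at least $|\operatorname{Im}z|/(4\pi)$. Since $\ln|\Phi|\le0$ on the whole line,
$$\ln|\Phi(z)|\le|\operatorname{Im}z|\Big(\tau+\frac J{4\pi}\Big).$$
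Average over this circle. Subharmonicity gives
$$-\tau\le\ln|\Phi(x_0)|\le\frac2\pi\Big(\tau+\frac J{4\pi}\Big).$$
Thus $J\ge-4\pi(1+\pi/2)\tau\ge-33\tau$. ∎
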